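# The Second Derivative of the Lie Group Projection Operator: A Short Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—Newton's method for trajectory optimization on a Lie group requires the second covariant derivative of the projection operator. Saccon, Hauser, and Aguiar obtained this derivative by a long computation on the closed-loop system. In this paper, we read their formula off the quadratic term of the group law. The proof uses no covariant differentiation rules for group operations, no series for the tangent of the exponential map, and no formulas for the second derivatives of the closed-loop vector field. It applies on any finite-dimensional Lie group and any finite horizon, for a bounded gain and twice continuously differentiable dynamics with integrable derivative bounds. Under uniform regularity and exponential stability, it also applies in the supremum norm on the infinite horizon.**

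***Index Terms*—Covariant derivative, exponential coordinates, Lie groups, optimal control, projection operator approach.**

## I. INTRODUCTION

A tracking controller turns an approximate trajectory of a control system into an exact one. The resulting *projection operator* was studied by Hauser and Meyer [1] and became the basis of a Newton method for optimal control in [2]. Saccon, Hauser, and Aguiar extended the method to Lie groups [3], [4]. Their central result [4, Theorem 5.4] states that the second covariant derivative of the operator solves a linear differential equation, which differs from the vector space equation by Lie bracket terms.

The proof in [4] occupies two appendices. The closed-loop equation is first differentiated at a nonzero perturbation. The result is then differentiated covariantly, and formulas for eight second partial derivatives of the feedback and the closed-loop vector field are substituted. We know of no shorter published proof.

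Related tools have appeared in other settings. Barrau and Bonnabel [5, Theorem 2] showed that, for group affine systems, the logarithm of the error between two trajectories with the same input evolves linearly. Lin, Goppert, and Hwang [6, Theorem 1] included an input mismatch, using the series for the tangent of the exponential map. For discrete-time problems, second-order expansions have been derived from the Baker–Campbell–Hausdorff formula [7], [8]. The link between exponential coordinates and covariant Hessians is classical and was used for Newton's method in [9].

Our aim is to give a short, self-contained proof of [4, Theorem 5.4]. We keep the dynamics and the feedback as two separate equations in exponential coordinates. The nominal velocity enters the first through a conjugation, which is linear in these coordinates and so adds no quadratic term. Both bracket terms then come from the single expansion
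$$\log(\exp x\,\exp b)=x+b+\tfrac12[x,b]+\cdots .$$
The error equation we use is essentially that of [6]. Our contribution is to derive it without a series and to show that it reduces the theorem to a comparison of quadratic terms.

Section II fixes the setting. Sections III and IV treat the dynamics and the covariant derivative in exponential coordinates, and Section V proves the theorem. Section VI recovers the search direction subproblem, Section VII gives an example, and Section VIII concludes. The Appendix verifies that the derivatives exist.

## II. PROJECTION OPERATOR APPROACH

### A. Notation and Definitions

Let $G$ be a finite-dimensional Lie group with Lie algebra $\mathfrak g$. The left and right translates of $a\in\mathfrak g$ by $g\in G$ are written $ga$ and $ag$. We use the standard identities
$$g\exp(x)g^{-1}=\exp(\mathrm{Ad}_g x),\qquad \frac{d}{ds}\Big|_{s=0}\mathrm{Ad}_{\exp(sa)}x=[a,x]. \tag{1}$$
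Vector spaces are regarded as abelian Lie groups. Thus $G\times\mathbb R^m$ is a Lie group, and $(g,u)\exp(x,c)=(g\exp x,\,u+c)$. Operations on curves act pointwise in time.

The *(0) connection* is the left-invariant connection with $\nabla_XY=\frac12[X,Y]$ for left-invariant fields $X,Y$. We write $D_s$ for its covariant derivative along a curve with parameter $s$.

### B. The Lie Group Projection Operator

Consider the left-trivialized control system
$$\dot g=g\,\lambda_t(g,u),\qquad \lambda_t:G\times\mathbb R^m\to\mathfrak g . \tag{2}$$
A *trajectory* is a curve $(g,u)$, with $g$ absolutely continuous, that satisfies (2) almost everywhere. Fix an initial state $g_0$ and linear gains $K(t):\mathfrak g\to\mathbb R^m$.

*Definition 2.1 ([4]):* The projection operator $\mathcal P$ sends a curve $(\alpha,\mu)$ to the trajectory of (2) determined by
$$u=\mu+K\log(g^{-1}\alpha),\qquad g(0)=g_0. \tag{3}$$

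Throughout, $\eta=(g,u)$ is a fixed trajectory on $[0,T]$ starting at $g_0$. The *local projection operator* about $\eta$ is
$$\mathcal N_\eta(\zeta):=\log\big(\eta^{-1}\mathcal P(\eta\exp\zeta)\big),$$
where $\zeta=(\beta,\nu)$ is a small curve in $L^\infty:=L^\infty([0,T];\mathfrak g\times\mathbb R^m)$. Define the nominal velocity and its increment by
$$\omega(t):=\lambda_t(\eta(t)),\qquad \Delta_t(\chi):=\lambda_t(\eta(t)\exp\chi)-\omega(t).$$
Note that $\omega$ is integrable and $\Delta_t(0)=0$.

*Assumption 2.1:* The gain $K$ is bounded and measurable. The function $\Delta_t(\chi)$ is measurable in $t$ and $C^2$ in $\chi$. On some closed ball $U$ about the origin, $|D\Delta_t|$ and $|D^2\Delta_t|$ are bounded by an integrable function $k(t)$.

This makes precise the smoothness presumed in [4]. It holds, for instance, if $K$ and $u$ are bounded and measurable, and $\lambda$ and its first two derivatives in $(g,u)$ are continuous in $(g,u,t)$. It gives uniqueness of closed-loop solutions near $\eta$, so that $\mathcal P(\eta)=\eta$.

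Suppressing $t$, set $L:=D\Delta_t(0)$ and $H:=D^2\Delta_t(0)$. The left-trivialized linearization $(A,B)$ of [4] is defined by
$$Az+Bv:=L(z,v)-[\omega,z]. \tag{4}$$

## III. CONTROL SYSTEMS IN EXPONENTIAL COORDINATES

For small $x,b\in\mathfrak g$ and any $a\in\mathfrak g$, put
$$x*b:=\log(\exp x\,\exp b),\qquad J(x)a:=\frac{d}{ds}\Big|_{s=0}x*(sa).$$
The next lemma is a textbook fact (see, e.g., [10, Ch. 3]). We write $O_3$ for a remainder of third order in $(x,b)$.

*Lemma 3.1:* We have
$$x*b=x+b+\tfrac12[x,b]+O_3,\qquad J(x)a=a+\tfrac12[x,a]+O(|x|^2|a|). \tag{5}$$

*Proof:* The product $*$ is smooth and $x*0=0*x=x$. Hence $x*b=x+b+q(x,b)+O_3$ with $q$ bilinear, and $q$ is skew because $x*x=2x$. It follows that $x*b*(-x)=b+2q(x,b)+O_3$. By (1), the same quantity is $\mathrm{Ad}_{\exp x}b=b+[x,b]+O_3$, which identifies $q$. Differentiating in $b$ at zero gives the expansion of $J$. ∎

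*Proposition 3.2:* Let $\chi=(x,c)$ be a small curve with $x$ absolutely continuous. Then $\eta\exp\chi$ is a trajectory if and only if
$$\dot x=F_t(\chi):=-[\omega,x]+J(x)\,\Delta_t(\chi). \tag{6}$$

*Proof:* Let $r=\exp x$. The velocity of $gr$ is $g(\omega r+\dot r)$, so $\eta\exp\chi$ satisfies (2) exactly when
$$\dot r=(r\omega-\omega r)+r\Delta_t(\chi).$$
At a fixed time, the two summands are the velocities at $s=0$ of the curves
$$\exp(-s\omega)\,r\exp(s\omega)\qquad\text{and}\qquad r\exp(s\Delta_t(\chi)).$$
The logarithms of these curves are $\mathrm{Ad}_{\exp(-s\omega)}x$ and $x*(s\Delta_t(\chi))$. Applying the isomorphism $D\log(r)$ therefore gives (6). ∎

## IV. DIFFERENTIATION OF MAPS BETWEEN LIE GROUPS

Let $Q$ be a $C^2$ map between Lie groups, each with its (0) connection. Given a curve $\sigma(s)$ with $\sigma(0)=\xi$ and a vector field $V(s)$ along it, the *second covariant derivative* of $Q$ is defined [4, Definition 4.1] by
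$$\mathbb D^2Q(\xi)\cdot(V(0),\sigma'(0)):=\big[D_s\big(DQ(\sigma)\cdot V\big)-DQ(\sigma)\cdot D_sV\big]_{s=0}. \tag{7}$$
For an operator on curves, such as $\mathcal P$, the derivative $D_s$ is taken separately at each time $t$.

*Proposition 4.1:* In either case, let $\hat Q(\zeta):=\log\big(Q(\xi)^{-1}Q(\xi\exp\zeta)\big)$ be $C^2$ near zero. Then
$$\mathbb D^2Q(\xi)\cdot(\xi\zeta_1,\xi\zeta_2)=Q(\xi)\,D^2\hat Q(0)\cdot(\zeta_1,\zeta_2).$$

*Proof:* The (0) connection has no torsion, so its Christoffel form $\Gamma$ is symmetric in every chart. The curves $s\mapsto\xi\exp(s\zeta)$ are geodesics, since $\nabla_XX=0$ for left-invariant $X$. Thus $\Gamma(\zeta,\zeta)=0$ at the center of the chart $\zeta\mapsto\xi\exp\zeta$, and by symmetry $\Gamma=0$ there. In such charts about $\xi$ and $Q(\xi)$, both derivatives $D_s$ in (7) are ordinary derivatives at $s=0$. The product rule gives the claim. ∎

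Applied to $\lambda_t$, the chain rule and this proposition give
$$L\gamma=D\lambda_t(\eta)\cdot\eta\gamma,\qquad H(\gamma_1,\gamma_2)=\mathbb D^2\lambda_t(\eta)\cdot(\eta\gamma_1,\eta\gamma_2). \tag{8}$$

## V. DERIVATIVES OF THE PROJECTION OPERATOR

We now prove [4, Theorem 5.4], together with the first derivative formula on which it depends. The directions are arbitrary bounded curves and need not be tangent to the trajectory manifold.

*Theorem 5.1:* Under Assumption 2.1, $\mathcal N_\eta$ is a $C^2$ map from a neighborhood of zero in $L^\infty$ into $L^\infty$. For $\zeta_i=(\beta_i,\nu_i)$, $i=1,2$, the curve $\gamma_i=(z_i,v_i):=D\mathcal N_\eta(0)\cdot\zeta_i$ solves
$$\dot z_i=Az_i+Bv_i,\qquad v_i=\nu_i+K(\beta_i-z_i),\qquad z_i(0)=0. \tag{9}$$
The second derivative satisfies
$$(y,w):=D^2\mathcal N_\eta(0)\cdot(\zeta_1,\zeta_2)=\eta^{-1}\,\mathbb D^2\mathcal P(\eta)\cdot(\eta\zeta_1,\eta\zeta_2), \tag{10}$$
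and it is the solution, with $y(0)=0$, of
$$\begin{aligned}\dot y={}&Ay+Bw+\mathbb D^2\lambda_t(\eta)\cdot(\eta\gamma_1,\eta\gamma_2)\\ &+\tfrac12\big([z_1,D\lambda_t(\eta)\cdot\eta\gamma_2]+[z_2,D\lambda_t(\eta)\cdot\eta\gamma_1]\big),\end{aligned} \tag{11}$$
$$w=-K\Big(y+\tfrac12\big([z_1,\beta_2]+[z_2,\beta_1]\big)\Big). \tag{12}$$

*Proof:* By Proposition 3.2 and (3), the curve $\chi=(x,c)=\mathcal N_\eta(\beta,\nu)$ is determined by
$$x(t)=\int_0^tF_\tau(\chi(\tau))\,d\tau,\qquad c=\nu+K\big((-x)*\beta\big). \tag{13}$$
The implicit function theorem shows that $\mathcal N_\eta$ is $C^2$, and (13) may be differentiated twice, pointwise and under the integral sign (Lemma A.1). Proposition 4.1 then gives (10).

Since $\Delta_t(\chi)=L\chi+\frac12H(\chi,\chi)+o(|\chi|^2)$, the expansions (5) yield
$$\begin{aligned}F_t(\chi)&=Ax+Bc+\tfrac12\big(H(\chi,\chi)+[x,L\chi]\big)+o(|\chi|^2),\\ c&=\nu+K\big(\beta-x-\tfrac12[x,\beta]\big)+O_3 .\end{aligned}$$
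Replace $\zeta=(\beta,\nu)$ by $\varepsilon\zeta$ and write $\chi=\varepsilon\gamma+\frac12\varepsilon^2(y,w)+o(\varepsilon^2)$, with $\gamma=(z,v)$. The coefficients of $\varepsilon$ in (13) give (9). The coefficients of $\frac12\varepsilon^2$ give $y(0)=0$ and
$$\dot y=Ay+Bw+H(\gamma,\gamma)+[z,L\gamma],\qquad w=-K\big(y+[z,\beta]\big). \tag{14}$$
By (8), these are (11) and (12) for $\zeta_1=\zeta_2=\zeta$.

Finally, both $D^2\mathcal N_\eta(0)\cdot(\zeta_1,\zeta_2)$ and the solution of (11)–(12) are symmetric and bilinear in $(\zeta_1,\zeta_2)$. They agree on the diagonal, so they are equal. ∎

*Remark 5.1:* Suppose that $\eta$ is defined for all $t\ge0$ and that Assumption 2.1 holds on each bounded interval. Since $\mathcal P$ is causal and $T$ is arbitrary, (9)–(12) hold for all $t\ge 0$. Remark A.1 treats differentiability in the norm of $L^\infty[0,\infty)$.

## VI. SEARCH DIRECTION SUBPROBLEM

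For completeness, we deduce the quadratic model of [4, Proposition 6.1], using the adjoint argument of [2]. Let
$$h(g,u)=\int_0^Tl_t(g,u)\,dt+\varphi(g(T)),\qquad \tilde h:=h\circ\mathcal P.$$
Assume that $\varphi$ is $C^2$, that $l_t(\eta(t))$ is integrable, and that the increment of $l_t$ satisfies the conditions placed on $\Delta_t$. Denote by $l_g$, $l_u$, and $\varphi_g$ the left-trivialized first derivatives along $\eta$, and set
$$\ell(z,v):=\int_0^T\big(\langle l_g,z\rangle+\langle l_u,v\rangle\big)dt+\langle\varphi_g,z(T)\rangle .$$
Define the adjoint state $p(t)\in\mathfrak g^*$ by
$$-\dot p=(A-BK)^*p+l_g-K^*l_u,\qquad p(T)=\varphi_g .$$

*Proposition 6.1:* Let $\zeta=(z,v)\in L^\infty$ satisfy $\dot z=Az+Bv$ with $z(0)=0$, and put $S:=H(\zeta,\zeta)+[z,L\zeta]$. Then $D\tilde h(\eta)\cdot\eta\zeta=\ell(\zeta)$ and
$$\begin{aligned}\mathbb D^2\tilde h(\eta)\cdot(\eta\zeta,\eta\zeta)={}&\int_0^T\big(\mathbb D^2l_t(\eta)\cdot(\eta\zeta,\eta\zeta)+\langle p,S\rangle\big)dt\\&+\mathbb D^2\varphi(g)\cdot(gz,gz)\big|_{t=T}.\end{aligned} \tag{15}$$

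*Proof:* Here $\gamma=\zeta$ solves (9), so (14) becomes $w=-Ky$ and $\dot y=(A-BK)y+S$. Differentiate $h(\eta\exp\mathcal N_\eta(\varepsilon\zeta))$ twice at $\varepsilon=0$ and use Proposition 4.1. This gives both formulas, with $\ell(y,w)$ in place of $\int_0^T\langle p,S\rangle\,dt$. These two quantities are equal, as one sees by integrating
$$\frac{d}{dt}\langle p,y\rangle=\langle p,S\rangle-\langle l_g,y\rangle-\langle l_u,w\rangle$$
over $[0,T]$. ∎

## VII. WORKED EXAMPLE

Identify $\mathfrak{so}(3)$ with $(\mathbb R^3,\times)$ through $\hat ab=a\times b$, and consider $\dot g=g\hat u$ on $SO(3)$. Then $\omega=u$, $L(z,v)=v$, and $H=0$, so (11) reads
$$\dot y=-u\times y+w+\tfrac12(z_1\times v_2+z_2\times v_1).$$
In (15), $\langle p,S\rangle=p^T(z\times v)=-z^T\hat p\,v$. This accounts for the off-diagonal blocks $\mp\frac12\hat p$ of the weighting matrix in [4, (89)].

As a check, take $u=0$, $K=0$, and $T=2$. Let $\nu=a$ on $[0,1)$ and $\nu=b$ on $[1,2]$. The exact response to $\varepsilon\nu$ is $x(2)=(\varepsilon a)*(\varepsilon b)$, whose second derivative at $\varepsilon=0$ is $a\times b$. The theorem gives the same value, $y(2)=\int_0^2z\times\nu\,dt=a\times b$.

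## VIII. CONCLUSION

We have obtained the second covariant derivative of the Lie group projection operator from the quadratic terms of the two equations in (13). The argument also explains the form of the result. The brackets in the state equation and in the feedback equation are two occurrences of the term $\frac12[x,b]$ in the group law. The connection is needed only to identify the coordinate derivative with the covariant one.

## APPENDIX A: TECHNICAL DETAILS

The following is the usual implicit function argument for the dependence of a differential equation on its input. For the projection operator on a vector space, see [1].

*Lemma A.1:* Under Assumption 2.1, for small $\zeta\in L^\infty$, system (13) has a unique solution $\chi$, and $\zeta\mapsto\chi$ is $C^2$ into $L^\infty$. Its derivatives satisfy the equations obtained by differentiating (13) pointwise and under the integral sign.

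*Proof:* Shrink $U$ so that it lies in the domain of the exponential coordinates. On $U$, the first two derivatives of $F_t$ are bounded by the integrable function $k_1=C(k+|\omega|)$, for some constant $C$. Let $\rho_t(\delta)$ be the modulus of continuity of $D^2F_t$ on $U$. Since $\rho_t\le2k_1(t)$, dominated convergence gives
$$\bar\rho(\delta):=\int_0^T\rho_t(\delta)\,dt\to0\qquad(\delta\to0).$$

Consider the map $\mathcal F(\chi)(t):=\int_0^tF_\tau(\chi(\tau))\,d\tau$ into $C([0,T];\mathfrak g)$, together with its first two formal derivatives under the integral sign. For an increment of supremum norm $\delta$, their Taylor remainders of orders two, one, and zero are at most $\delta^2\bar\rho(\delta)$, $\delta\bar\rho(\delta)$, and $\bar\rho(\delta)$, respectively. Hence $\mathcal F$ is $C^2$ near zero, with those derivatives. The pointwise map $\mathcal C(x,\zeta):=\nu+K((-x)*\beta)$ is smooth near zero in the supremum norm, because $*$ is smooth and $K$ is bounded.

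System (13) is equivalent to
$$x-\mathcal F\big(x,\mathcal C(x,\zeta)\big)=0,$$
which holds at $(x,\zeta)=(0,0)$. The derivative in $x$ there is $x\mapsto x-\int_0^{\,\cdot}(A-BK)x\,d\tau$. It is invertible on $C([0,T];\mathfrak g)$, since linear differential equations with integrable coefficients are uniquely solvable. The implicit function theorem gives a $C^2$ solution $x(\zeta)$, and we set $c=\mathcal C(x(\zeta),\zeta)$. Near $x=0$, the closed-loop equation is Lipschitz in $x$ with an integrable constant, so it has no other solution starting at zero. The last assertion is the chain rule. ∎

*Remark A.1 (Infinite horizon):* Suppose that $K$, $\omega$, and $k$ are bounded on $[0,\infty)$ for a single ball $U$, and that the maps $D^2\Delta_t$ are equicontinuous on $U$. Suppose also that the transition matrix of $A-BK$ satisfies $|\Phi(t,\tau)|\le Me^{-\kappa(t-\tau)}$ for $t\ge\tau\ge0$, with $\kappa>0$.

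The estimates above, with $\sup_t\rho_t$ in place of $\bar\rho$, show that $\chi\mapsto F_{(\cdot)}(\chi(\cdot))$ is $C^2$ near zero in $L^\infty[0,\infty)$. Rewrite (13) as
$$x(t)=\int_0^t\Phi(t,\tau)\big[F_\tau(x,\mathcal C(x,\zeta))-(A-BK)x\big]\,d\tau .$$
The right-hand side is $C^2$ into the bounded continuous functions, and its derivative in $x$ vanishes at the origin. The implicit function theorem applies again, so Theorem 5.1 holds in $L^\infty[0,\infty)$.
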